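# How Far Does Conditional Invariance Extrapolate? An Exact Staircase Law for Nonlinear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain adaptation (DA) methods based on conditionally invariant components (CICs) need a feature that is invariant across the source domains to remain invariant in a more strongly perturbed target domain. Wu, Chen, Ha and Yu proved this for linear features, using about as many source domains as there are perturbed dimensions, and observed that neural networks need more. We determine what happens for nonlinear features in their Gaussian anticausal model as the number $d$ of perturbed dimensions grows. First, we show that $d^a$ weakly perturbed sources enforce exactly $k=\lfloor a\rfloor$ orders of local invariance. The worst-case deviation from invariance converges to an explicit function of the size of the target perturbation, which rises from zero to one near $\sqrt{2k}$. Stronger source perturbations lower $k$, by an exact formula. Second, we prove that no choice of $d^a$ source domains does better. Finally, we find the limit of the classifier learned by the conditional invariant penalty (CIP), including for ReLU networks of polynomial size trained on polynomially many samples. About $d^{\theta^2/2}$ source domains are needed before it stops profiting from a spurious feature of strength $\theta$.

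## 1 Introduction

A classifier is often deployed on data whose distribution differs from that of its training data. Domain adaptation studies how labeled data from source domains can be used to predict in a target domain without labels. This is possible only if something is shared across domains.

One widely used assumption is that there are *conditionally invariant components* (CICs): predictive features whose law given the label is the same in every domain (Gong et al., 2016; Heinze-Deml and Meinshausen, 2021). Wu et al. (2025) showed that CICs can correct label shift, expose the failure of other DA algorithms, and prevent label flipping. The CICs themselves are learned by the *conditional invariant penalty* (CIP), which matches class-conditional feature laws across the sources.

All three uses require that invariance learned on the sources carry over to the target. Wu et al. (2025, Section 3.3.2) prove this for linear features once the number of sources is of the order of the perturbed dimension. Their image experiments use neural networks, for which the question is left open. In a synthetic example with five perturbed coordinates, they find that a linear model needs six or seven sources while a two-layer network needs about 32 (their Appendix E.1).

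This leaves a basic question. For flexible features, does invariance extrapolate beyond the perturbations seen in training, and how far?

### 1.1 Our contributions

We answer this question exactly in the high-dimensional limit of their model.

First, we show that the number of sources, the strength of their perturbations and the penalty parameter act only through one explicit integer $k$. A feature that is invariant on the sources must have a response to shifts whose first $k$ derivatives vanish, and this condition alone determines its worst-case behavior in the target (Theorem 1). For large $k$, invariance extends to every target perturbation of norm up to $\sqrt{2k}-O(1)$, and it can fail completely beyond $\sqrt{2k}+O(1)$ (Proposition 2).

Second, we prove that weak random perturbations are optimal. No collection of equally many source distributions, of any form, certifies more (Theorem 3).

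Lastly, we identify the classifier that CIP selects (Theorem 4). This gives its limiting risk in every boundedly perturbed target, and a sharp threshold below which CIP itself flips the labels (Corollary 5).

Section 2 sets up the problem and reviews related work. Sections 3 and 4 state the results, and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Background and problem setup

### 2.1 Domain adaptation problem setup

We use the binary Gaussian anticausal model of Wu et al. (2025), rotated so that the class means lie along coordinate axes.

**Definition 1 (Anticausal model).** The label $Y$ is uniform on $\{-1,+1\}$, and $X=(Z,S)\in\mathbb R^2\times\mathbb R^d$. Fix $\mu>0$ and $\theta\ge0$. Let $\nu_y$ have $Z_1$-coordinate $y\mu$, $S_1$-coordinate $y\theta$, and all other coordinates zero. A domain is specified by perturbations $v_-,v_+\in\mathbb R^d$ of the $S$-block, and in it
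$$X\mid Y=y\ \sim\ P_{y,v_y}:=\mathcal N(\nu_y+v_y,\,I).$$

Thus $Z_1$ is a CIC, $Z_2$ is noise, and $S_1$ is a spurious feature of strength $\theta$.

**Assumption 1 (Source domains).** There are $M=d^{a+o(1)}$ sources, with $a>0$. Their perturbations $v^{(m)}_y$ are independent $\mathcal N(0,(r^2/d)I_d)$. The typical norm $r=r_d$ is bounded away from zero, and $r^2/\log d\to b\in[0,2a)$.

Any fixed $r>0$, however small, corresponds to $b=0$. The target is not assumed to be drawn like the sources.

**Notation.** We write $\xi$ for a standard normal variable, $\gamma$ and $\Phi$ for its density and distribution function, and $\mathrm{He}_j$ for the monic Hermite polynomials orthogonal under $\gamma$. The expectation of $f$ under $P$ is $Pf$, the law of $\phi(X)$ under $P$ is $\phi_\#P$, and TV is total variation distance. The 0–1 risk in the domain $w=(w_-,w_+)$ is $\mathcal R_w$. Limits are taken as $d\to\infty$ unless stated otherwise, and "w.h.p." means with probability tending to one. Constants $C$ never depend on $d$.

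### 2.2 Conditional invariant penalty

For a measurable feature map $\phi$, let
$$\Lambda(\phi)=\frac1{2M^2}\sum_y\sum_{m\ne m'}\mathrm{TV}\Big(\phi_\#P_{y,v_y^{(m)}},\ \phi_\#P_{y,v_y^{(m')}}\Big).$$

**Population CIP.** Given a class $\mathcal F$ of real-valued features, CIP minimizes
$$\frac1M\sum_{m=1}^M\mathcal R_{v^{(m)}}(h)+\lambda\,\Lambda(h)\qquad\text{over } h=\operatorname{sign}\circ\,\phi,\ \phi\in\mathcal F. \tag{1}$$
We take $\lambda=d^{c+o(1)}$ with $c\in(0,\infty)$, or $\lambda=c=\infty$. The latter is the hard constraint $\Lambda(h)=0$, with the convention $\infty\cdot0=0$.

**Finite-sample CIP.** Each source law in (1) is replaced by the empirical law of $n$ samples per class and domain. This is the estimator of Wu et al. (2025) with their $\mathcal G$-divergence penalty and $\mathcal G=\{\operatorname{sign}\}$.

**Definition 2 (Rich class).** For $c<\infty$, the class $\mathcal F$ is *rich* if it contains all ReLU networks of depth at most $D_0$ and size at most $d^{C_0}$. Here $D_0$ is an absolute constant and $C_0$ depends only on $(a,b,c)$; both come from Lemma 8. For $c=\infty$, it is rich if it contains all measurable maps into $\{-1,+1\}$.

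**Definition 3 (Worst-case deviation from conditional invariance).** For a target perturbation $w\in\mathbb R^d$, let
$$\Psi_d(w)=\sup\big\{\mathrm{TV}(\phi_\#P_{+,w},\ \phi_\#P_{+,0}):\ \phi\in\mathcal F,\ \Lambda(\phi)\le1/\lambda\big\}.$$

The other label is symmetric, and in this definition $\mathcal F$ may also contain vector-valued features. The pooled sources are within $o(1)$ of $P_{+,0}$ in total variation (Lemma 6), so $\Psi_d$ compares the target with the sources.

### 2.3 Related work

**Linear features.** The number of domains needed for linear invariant features is well studied (Chen and Bühlmann, 2021; Rosenfeld et al., 2021; Chen et al., 2022; Wu et al., 2025). There, exact invariance on enough sources extends to perturbations of any size.

**Nonlinear features.** Rosenfeld et al. (2021) construct a nearly optimal solution of nonlinear invariant risk minimization that fails when the target is at distance of order $\sqrt d$ from the sources. We locate the failure at a bounded distance, prove a matching guarantee, and describe the actual minimizer of CIP. Blanchard et al. (2011) and Dwork et al. (2025) treat general classes when the target is drawn like the sources, which involves no extrapolation. Kong et al. (2022), Li et al. (2023) and Ahuja et al. (2024) identify invariant latent variables by fitting invertible generative models or autoencoders. Those methods use more than the invariance of a feature.

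**Mathematical precedents.** Polynomial staircases are known for random features and kernels (Ghorbani et al., 2021). The exponent $\kappa_0/2$ below is the soft-covering exponent of Yagli and Cuff (2019), evaluated for Gaussian shifts. Hiding a direction by matching moments is a device from Diakonikolas et al. (2017). The proof of Theorem 3 adapts $L^2$ dimension bounds (e.g., Kamath et al., 2020) to $L^1$ through higher moments, in the spirit of Malykhin (2024). The radius $\sqrt{2k}$ comes from weighted polynomial approximation (Mhaskar and Saff, 1984). In classical terms, an invariant classifier is a similar test (Linnik, 1968).

## 3 How far conditional invariance extrapolates

### 3.1 The staircase law

Define
$$\kappa_0=\max_{1\le p\le2}(p-1)\Big(\frac{2a}p-b\Big)=\begin{cases}a-b,&0\le b\le a/2,\\[2pt] (\sqrt{2a}-\sqrt b)^2,&a/2\le b<2a,\end{cases}\qquad \kappa=\min\{\kappa_0,\,2c\}.$$
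For an integer $k\ge0$, define
$$\mathcal E_k(R)=\sup\Big\{|\mathbb Ef(\xi+R)-\mathbb Ef(\xi)|:\ f:\mathbb R\to[0,1],\ \ \mathbb E[f(\xi)\mathrm{He}_j(\xi)]=0\text{ for }1\le j\le k\Big\}. \tag{2}$$
The constraints say that the first $k$ derivatives of $t\mapsto\mathbb Ef(\xi+t)$ vanish at zero. The supremum is attained, by weak-* compactness. It is positive for $R>0$, because $e^{Rx}$ is not a polynomial.

**Theorem 1.** *Suppose that Assumption 1 holds, $\mathcal F$ is rich, and $\kappa$ is not an integer. Let $k=\lfloor\kappa\rfloor$. Then, for every $R>0$,*
$$\sup_{\|w\|=R}\Psi_d(w)\ \longrightarrow\ \mathcal E_k(R)\qquad\text{in probability.}$$
*The same limit holds for $\Psi_d(w)$ at any deterministic $w$ of norm $R$ orthogonal to the class means.*

The proof is in Appendix B.1. A random source has a component of order $d^{-1/2}$ along a given direction. A feature that is flat to order $k$ in that direction therefore violates invariance by about $d^{-(k+1)/2}$. We show that the sources detect all violations larger than $d^{-\kappa/2}$. Smaller violations are either tolerated by the penalty or can be erased by a negligible change of the feature.

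The theorem has three consequences.

- **Sources help in powers of $d$.** With $b=0$ and a hard constraint, $k=\lfloor a\rfloor$. Having $M\gg d$, which suffices for linear features, reaches only the first step. Going from $d^{1.1}$ to $d^{1.9}$ sources changes nothing in the limit.
- **Stronger source perturbations hurt.** With $a=4.5$ and a hard constraint, the values $b=0,2,5$ give $k=4,2,0$. Distant sources are easier to tell apart, so a flexible feature can be adjusted to each of them separately.
- **The penalty must grow with $d$.** Reaching order $k$ requires $\lambda\ge d^{k/2-o(1)}$.

If $\mathcal F$ contains all measurable features, nothing changes when $X$ is observed through an unknown injective Borel map. The theorem then covers nonlinear mixing as well.

### 3.2 The extrapolation radius

Next we describe the limit in Theorem 1.

**Proposition 2.** *For all $k$ and $R$,*
$$\mathcal E_k(R)^2\le\mathbb P\{\mathrm{Poisson}(R^2/4)>k/2\}. \tag{3}$$
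*Moreover, for every fixed $t\in\mathbb R$,*
$$\lim_{k\to\infty}\mathcal E_k(\sqrt{2k}+t)=\Phi(t).$$

The proof is in Appendix B.2. By (3), $\mathcal E_k(R)\to0$ whenever $\sqrt{2k}-R\to\infty$. Take $b=0$ and a hard constraint, and let first $d$ and then $a$ grow. Invariance then extends to the radius
$$\sqrt{2\log M/\log d}+O(1)$$
and no further. The guarantee holds for all measurable features at once, and for targets chosen after seeing the sources. The radius does not depend on the fixed source strength $r$, so it can exceed $r$ by any factor.

### 3.3 No choice of source domains does better

One might hope to gain from carefully placed shifts, changes of covariance, or nonlinear interventions. The next theorem excludes this.

**Theorem 3.** *Fix an integer $k\ge0$ and numbers $0<a<k+1$ and $R>0$. Let $Q_1,\dots,Q_N$, with $N\le d^a$, be any distributions on $\mathbb R^{2+d}$ with Lebesgue densities. Let $u$ be uniform on the unit sphere of the $S$-block. Then, w.h.p. over $u$, some binary feature $\phi$ has the same law under $P_{+,0},Q_1,\dots,Q_N$ and satisfies*
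$$\mathrm{TV}(\phi_\#P_{+,Ru},\ \phi_\#P_{+,0})\ \ge\ \mathcal E_k(R)-o(1).$$
*The error term and the probability are uniform over the $Q_i$.*

The proof is in Appendix B.3. Taking the $Q_i$ to be the class-conditional source laws, we see that the weak random sources of Theorem 1 are asymptotically optimal for every noninteger $a$ and every $R$.

## 4 What CIP learns

Theorem 1 concerns the worst invariant feature. We now turn to the one that CIP selects.

Call $f:\mathbb R^{2+d}\to[0,1]$ *$k$-flat* if it depends only on $(Z_1,S_1,S_2)$ and, for both labels $y$, all derivatives of $v\mapsto P_{y,v}f$ of orders $1,\dots,k$ vanish at $v=0$. We view $f$ as the probability of predicting $+1$, so that
$$\mathcal R_0(f)=\tfrac12(1-P_{+,0}f+P_{-,0}f).$$

**Theorem 4.** *Among $k$-flat functions of $(Z_1,S_1)$, the risk $\mathcal R_0$ has an almost everywhere unique minimizer. It is a deterministic classifier of the form*
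$$h_k(X)=\operatorname{sign}\Big(p_+(S_1)\,e^{\mu Z_1+\theta S_1}-p_-(S_1)\,e^{-\mu Z_1-\theta S_1}\Big),$$
*where $p_\pm$ are polynomials of degree at most $k$ that do not depend on $d$.*

*Under the conditions of Theorem 1, let $\widehat h$ minimize (1) up to an error tending to zero. Then, for every $R<\infty$,*
$$\max_y\sup_{\|w\|\le R}P_{y,w}\{\widehat h\ne h_k\}\ \longrightarrow\ 0\qquad\text{in probability.}$$
*The same holds for finite-sample CIP if $c<\infty$ and $\lambda^2(V+\log d)/n\to0$, where $V$ is the VC dimension of $\operatorname{sign}\circ\,\mathcal F$.*

The proof is in Appendix C.1. ReLU networks of polynomial size have polynomial VC dimension (Bartlett et al., 2019). The theorem therefore applies with polynomially many domains, parameters and samples.

For $k=0$, the limit is the Bayes classifier of the unperturbed domain, which makes full use of the spurious feature. The best classifier based on the true CIC is $\operatorname{sign}(Z_1)$, with risk $\Phi(-\mu)$ in every domain. The next result locates the transition between these two levels of source risk.

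**Corollary 5.** *(a) For all $k$ and $\theta$,*
$$\Phi(-\mu)-\mathcal E_k(\theta)\le\mathcal R_0(h_k)\le\Phi(-\mu).$$
*If $\|w_\pm\|\le R$, then*
$$\mathcal R_w(h_k)\le\Phi(-\mu)+\mathbb P\{\mathrm{Poisson}(R^2/4)>k/2\}^{1/2}.$$

*(b) Let $\mu$ be fixed and $\theta-\sqrt{2k}\to\infty$. Then $\mathcal R_0(h_k)\to0$. In the target domain where the class means of $S_1$ are exchanged, the risk of $h_k$ tends to $1$.*

The proof is in Appendix C.2. With weak sources and a hard constraint, the threshold is $M=d^{\theta^2/2+O(\theta)}$. Above it, CIP gains nothing from the spurious feature. Below it, CIP is exactly invariant and almost perfect on the sources, yet it flips almost every label in the target. In this model, linear CIP with a hard constraint discards $S$ as soon as $M>d$.

## 5 Discussion

Conditional invariance does extrapolate for nonlinear features, but the number of source domains it needs is a power of the dimension that grows quadratically with the distance. For flexible features, many mild interventions are worth more than equally many strong ones.

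The results have limits. They are asymptotic in $d$, assume Gaussian noise, and leave open the critical cases where $\kappa$ is an integer. Theorem 4 concerns global minimizers, so it does not account for the implicit bias of training algorithms. Theorem 3 restricts what the invariance of a feature can certify, and an estimator that exploits the form of the model can do better. It would be useful to know how the staircase changes for networks too small to be rich, and whether it persists for non-Gaussian noise.

## Appendix A. Invariance and flatness

Throughout this appendix, the conditions of Theorem 1 hold.

### A.1 Invariant features are nearly flat

**Lemma 6.** *There is a sequence $\delta_d\to0$ such that, w.h.p., the following hold for both labels $y$.*

*(i) $\mathrm{TV}\big(\frac1M\sum_mP_{y,v_y^{(m)}},\,P_{y,0}\big)\le\delta_d$.*

*(ii) If $\Lambda(\phi)\le1/\lambda$ and $f=\mathbf 1\{\phi\in A\}$ for a measurable set $A$, then for every unit vector $e$ in the $S$-block and all $1\le j\le k$,*
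$$\big|P_{y,0}\big[f\cdot\mathrm{He}_j(e^\top(X-\nu_y))\big]\big|\le\delta_d.$$

*Proof.* Fix $y$ and drop it from the notation. Put $\tau^2=r^2/d$, let $v\sim\mathcal N(0,\tau^2I_d)$, and let $L_v=dP_v/dP_0$. Define
$$D=\sup_{f,\beta}\Big|\mathbb E_v|P_vf-\beta|-\frac1M\sum_m|P_{v^{(m)}}f-\beta|\Big|,$$
where $f$ ranges over measurable maps into $[0,1]$ and $\beta\in[0,1]$. The supremum can be restricted to a countable weak-* dense set.

Let $s_m$ be independent random signs. Symmetrization, the contraction inequality and $|f-\beta|\le1$ give, for $1\le p\le2$,
$$\mathbb ED\le\frac4M\,\mathbb E\,P_0\Big|\sum_ms_mL_{v^{(m)}}\Big|\le4M^{1/p-1}\big(\mathbb E_vP_0L_v^p\big)^{1/p}.$$
The second step uses Jensen's inequality and $\mathbb E|\sum s_mx_m|^p\le\sum|x_m|^p$. Also,
$$\mathbb E_vP_0L_v^p=\big(1-p(p-1)\tau^2\big)^{-d/2}=d^{p(p-1)b/2+o(1)}.$$
Optimizing over $p$ gives $\mathbb ED\le d^{-\kappa_0/2+o(1)}$. Choose a small $\eta>0$ with $(1-\eta)(\kappa/2-\eta)>k/2$. Then $D\le d^{-\kappa_0/2+\eta}$ w.h.p., and we work on this event.

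Under the mixture $\bar P=\mathbb E_vP_v$, the $S$-block has covariance $\sigma^2I_d$ with $\sigma^2=1+\tau^2$. Its Kullback–Leibler divergence from $P_0$ is at most $d\tau^4/4\to0$, so $\mathrm{TV}(\bar P,P_0)\to0$. Taking $\beta=0$ in $D$ now proves (i).

For (ii), the bound on $\Lambda$ gives an index $m'$ such that $\beta=P_{v^{(m')}}f$ satisfies $\frac1M\sum_m|P_{v^{(m)}}f-\beta|\le2/\lambda$. Hence $F(v)=P_vf-\beta$ satisfies $\mathbb E|F(v)|\le3d^{-\kappa/2+\eta}$ for large $d$. Since $|F|\le1$, Hölder's inequality gives
$$\big|\mathbb E[F(v)\mathrm{He}_j(e^\top v/\tau)]\big|\le Cd^{-(1-\eta)(\kappa/2-\eta)}=o(d^{-k/2}).$$

Given $v$, draw $X\sim P_v$. Then $e^\top v/\tau$ and $e^\top(X-\nu)/\sigma$ are standard normal with correlation $\tau/\sigma$. The pair is independent of the components of $X$ orthogonal to $e$. Mehler's identity gives, for $j\ge1$,
$$\mathbb E[F(v)\mathrm{He}_j(e^\top v/\tau)]=(\tau/\sigma)^j\,\bar P\big[f\cdot\mathrm{He}_j(e^\top(X-\nu)/\sigma)\big].$$
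As $\sigma/\tau\le C\sqrt d$, the last expectation is $o(1)$ for $j\le k$, uniformly in $f$ and $e$. The integrands have bounded second moments under $\bar P$ and $P_0$. Replacing $\bar P$ by $P_0$, and then $\sigma$ by $1$, therefore costs $o(1)$ uniformly. ∎

### A.2 Small violations can be erased

List the $N=2M$ class-conditional source laws as $P_i=\mathcal N(x_i,I)$, where $x_i=\nu_{y_i}+v_i$. Let $u_i=v_i/\|v_i\|$.

**Lemma 7.** *Fix $\eta,B>0$ and put $T=d^{\kappa_0/2+\eta}$. W.h.p., for every $\epsilon\in[-1,1]^N$ there is a function $G(x)=\sum_i\alpha_i\psi(u_i^\top x)$ such that*
$$\max_i|P_iG-\epsilon_i|\le d^{-B},\qquad P\big[|G|\mathbf 1\{|G|>T\}\big]\le d^{-B} \tag{4}$$
*for every $P=\mathcal N(x,I)$ with $\|x\|^2\le(b+1)\log d$, which includes all the $P_i$. Here $\psi$ is smooth and supported on an interval of length one, $\|\psi\|_\infty+\|\psi'\|_\infty\le d^{o(1)}$, and $|\alpha_i|\le d^{a+o(1)}$. Moreover, some function $g$ of $S$ satisfies $|g|\le2T$ and $P_ig=\epsilon_i$ for all $i$.*

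*Proof.* Put $\rho=d^{-1/3}$. Gaussian concentration and a union bound show that, w.h.p., for all $i\ne l$ and both $y$,
$$|u_i^\top u_l|\le\rho,\qquad|u_i^\top\nu_y|\le\rho,\qquad\big|\|v_i\|/r-1\big|\le\rho.$$
We work on this event. Set
$$t=\min\{2r,\sqrt{2a\log d}\},\qquad\Delta=e^{-(t-r)^2/2},\qquad\Gamma=\max\{1,Ne^{-t^2/2}\}.$$
Checking the cases $b\le a/2$ and $b>a/2$ gives
$$\sqrt\Gamma/\Delta=d^{\kappa_0/2+o(1)}. \tag{5}$$
In particular, $1/\Delta\le d^{a+o(1)}$. We will choose a large even integer $q$, and then a larger even integer $J$, both independent of $d$.

**Construction.** Fix a smooth probability density $\chi$ supported in $[0,1]$, and let
$$\psi(x)=\gamma(t)\,\chi^{(J)}(x-t)/\gamma(x).$$
Since $t=O(\sqrt{\log d})$, both $\psi$ and $\psi'$ are bounded by $C(1+t)e^t=d^{o(1)}$. Integrating by parts $J$ times gives
$$A(s):=\mathbb E\psi(s+\xi)=\gamma(t-s)\,s^J\int\chi(x)e^{sx}\,dx.$$
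We have $u_i^\top x_i=r+O(\rho(1+r))$, so $A(u_i^\top x_i)\ge\Delta/C$. For $l\ne i$ we have $|u_l^\top x_i|\le d^{-1/4}$, so $|A(u_l^\top x_i)|\le Cd^{-J/4}$.

Put $\alpha_i=\epsilon_i/A(u_i^\top x_i)$. Then $|\alpha_i|\le C/\Delta$ and
$$|P_iG-\epsilon_i|\le CNd^{-J/4}/\Delta.$$
This proves the first bound in (4) for large $J$.

**Moments.** Let $X\sim\mathcal N(0,I)$, and expand $\mathbb EG(X)^q$ over $q$-tuples of indices. If a tuple has $\ell$ distinct indices, the corresponding variables $u_i^\top X$ are Gaussian with covariance $I_\ell+O(\rho)$.

Suppose first that every index in the tuple occurs at least twice, so that $\ell\le q/2$. Since $\rho(1+t)^2\to0$, the joint density on $[t,t+1]^\ell$ is at most $Ce^{-\ell t^2/2}$. There are at most $CN^\ell$ such tuples for each $\ell$. Together they contribute at most $d^{o(1)}\Gamma^{q/2}\Delta^{-q}$.

Suppose instead that some index occurs once. Condition on the other variables, which may be assumed to lie in $[t,t+1]$. The remaining variable is normal, with mean $O(\rho(1+t))$ and variance $1-O(\rho^2)$. Let $L$ be its density divided by $\gamma$. This is an entire function, bounded by $C$ on the complex disc of radius $2d^{1/4}$. Cauchy's estimate gives $|L^{(J)}|\le Cd^{-J/4}$ on $[t,t+1]$. The conditional mean of $\psi$ is therefore
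$$\gamma(t)\int\chi(x-t)L^{(J)}(x)\,dx=O(d^{-J/4}).$$
All such tuples contribute at most $N^qd^{-J/4+o(1)}\Delta^{-q}$, which is below $\Delta^{-q}$ for large $J$.

By (5), we conclude that $\|G\|_q\le d^{\kappa_0/2+o(1)}$ under $\mathcal N(0,I)$, uniformly in $\epsilon$.

**Tails.** For $P=\mathcal N(x,I)$ as in the statement, Cauchy–Schwarz gives
$$P\big[|G|\mathbf 1\{|G|>T\}\big]\le e^{\|x\|^2/2}\,T\,(\|G\|_q/T)^{q/2}\le T\,d^{(b+1)/2-\eta q/2+o(1)}.$$
This is at most $d^{-B}$ for large $q$, which proves (4).

**Exact interpolation.** Clip $G$ to $[-T,T]$. The resulting means differ from $\epsilon$ by at most $2d^{-B}\le1/2$ in each coordinate. Apply the same construction to twice the residual, and repeat. Summing the resulting geometric series gives $g$. ∎

### A.3 Flat functions are nearly invariant features

**Lemma 8.** *Let $f$ be a fixed $k$-flat function, and let $\delta>0$ and $R<\infty$. W.h.p., some $\phi\in\mathcal F$ satisfies*
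$$\lambda\Lambda(\phi)\le\delta,\qquad\max_y\sup_{\|w\|\le R}\big|P_{y,w}\{\phi>0\}-P_{y,w}f\big|\le\delta.$$

*Proof.* **Smoothing.** Flatness consists of finitely many linear constraints. Their kernels are Hermite polynomials in $(S_1,S_2)$ times the densities of $P_{\pm,0}$. These are linearly independent, so they have a dual system in $C_c^\infty(\mathbb R^3)$.

Shrink $f$ slightly towards $1/2$, set it equal to $1/2$ outside a large ball, and mollify. Then restore the constraints by adding a small combination of the dual functions. The total change can be made arbitrarily small in $L^2(P_{\pm,0})$, and hence in $L^1(P_{y,w})$ uniformly over $\|w\|\le R$. We may thus assume that $f$ is smooth, is constant outside a compact subset of $\mathbb R^3$, and takes values in $[\delta',1-\delta']$ for some $\delta'>0$.

**Correction.** Let $\epsilon_i=P_if-P_{y_i,0}f$. The map $v\mapsto P_{y,v}f$ depends on two coordinates of $v$ and has bounded derivatives of every order. W.h.p., these two coordinates are at most $d^{-1/2+o(1)}$ in absolute value for all $v_i$. Flatness and Taylor's theorem give
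$$\|\epsilon\|_\infty\le d^{-(k+1)/2+o(1)}.$$

Since $\kappa<k+1$, either $2c<k+1$ or $\kappa_0<k+1$. In the first case put $G=0$. Otherwise, apply Lemma 7 to $\epsilon/\|\epsilon\|_\infty$ and multiply the result by $\|\epsilon\|_\infty$. Choose $\eta$ so small that $T\|\epsilon\|_\infty\to0$. If $c<\infty$, take $B=c+1$ and let $G$ be the rescaled ridge sum. If $c=\infty$, let $G$ be the rescaled exact interpolant. Define
$$U=f-G-\Phi(Z_2),\qquad h=\operatorname{sign}(U).$$

In every domain, $\Phi(Z_2)$ is uniform on $[0,1]$ and independent of $(f,G)$. Hence the probability that $h=1$ is the mean of $f-G$ clipped to $[0,1]$. Clipping has no effect where $|G|\le\delta'$. By (4), or directly when $G=0$ or $c=\infty$,
$$\max_i\big|P_i\{h=1\}-P_{y_i,0}f\big|=o(1/\lambda),$$
and the left side is zero when $c=\infty$. Likewise, $P_{y,w}\{h=1\}=P_{y,w}f+o(1)$ uniformly over $\|w\|\le R$. For $c=\infty$, we take $\phi=h$.

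**Network.** Let $c<\infty$. The function $U$ is a sum of at most $N+2$ Lipschitz functions, each of at most three linear forms. Their Lipschitz constants are at most $d^{a+o(1)}$. Each is constant outside a set of bounded diameter in its arguments, except $\Phi$, which has Gaussian tails.

Piecewise linear interpolation on regular grids therefore gives a ReLU network $\widetilde U$ with $\|\widetilde U-U\|_\infty\le d^{-c-1}$. Its depth is bounded by an absolute constant, and its size is polynomial in $d$, with an exponent depending only on $a$ and $c$. Let $\phi$ be $d^{c+1}\widetilde U$ clipped to $[-1,1]$. This network determines $D_0$ and $C_0$.

We have $\phi=h$ unless $|U|\le2d^{-c-1}$. In every domain, that event has probability at most $4d^{-c-1}=o(1/\lambda)$. Thus $\phi$ has the required properties. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1

Let $\Lambda(\phi)\le1/\lambda$, let $f=\mathbf 1\{\phi\in A\}$, and let $w=Re$ for a unit vector $e$. Let $\bar f(s)$ be the conditional mean of $f$ under $P_{+,0}$ given $e^\top(X-\nu_+)=s$. Then
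$$P_{+,w}f-P_{+,0}f=\mathbb E\bar f(\xi+R)-\mathbb E\bar f(\xi).$$
By Lemma 6(ii), $\bar f$ satisfies the constraints in (2) up to $\delta_d$. The set of functions with values in $[0,1]$ is weak-* compact, and the objective and constraints in (2) are weak-* continuous. So the value of the relaxed problem tends to $\mathcal E_k(R)$. This proves the upper bound, uniformly in $w$.

For the lower bound, let $w$ be deterministic and orthogonal to the class means. After a rotation of the $S$-block, which the first layer of a network can absorb, $w$ points along $S_2$. Let $f$ attain (2). Then $f(S_2)$ is $k$-flat, because $S_2$ has mean zero under both $P_{\pm,0}$. Lemma 8 gives $\Psi_d(w)\ge\mathcal E_k(R)-2\delta$ w.h.p., for every $\delta\in(0,1)$. ∎

### B.2 Proof of Proposition 2

**The bound (3).** The functions $\varphi_j=\mathrm{He}_j\sqrt{\gamma/j!}$ form an orthonormal basis of $L^2(\mathbb R)$. Let $\zeta(x)=\sqrt{\gamma(x-R)}$. The Hermite generating function gives
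$$\zeta=e^{-R^2/8}\sum_{j\ge0}\frac{(R/2)^j}{\sqrt{j!}}\,\varphi_j.$$
Let $\Pi$ project onto the indices $j\le k/2$, and put $s=\|\Pi\zeta\|_2$. Then $s^2=\mathbb P\{\mathrm{Poisson}(R^2/4)\le k/2\}$.

The function $(\Pi\zeta)^2$ is $\gamma$ times a polynomial of degree at most $k$. Hence every $f$ admissible in (2) satisfies
$$\int f\,(\Pi\zeta)^2=s^2\,\mathbb Ef(\xi). \tag{6}$$
With $\zeta'=\Pi\zeta/s$, it follows that
$$\mathcal E_k(R)\le\tfrac12\int|\zeta^2-\zeta'^2|\le\tfrac12\|\zeta-\zeta'\|_2\,\|\zeta+\zeta'\|_2=\sqrt{1-s^2}.$$

**Upper limit.** Let $R=\sqrt{2k}+t$ and change variables to $z=x-\sqrt{2k}$. Then $\zeta=\sqrt{\gamma(z-t)}$ does not depend on $k$. The function $\varphi_j$ is an eigenfunction of $-\partial_x^2+x^2/4-1/2$ with eigenvalue $j$. Subtracting $k/2$ from this operator and dividing by $\sqrt{k/2}$ shows that $\Pi=\mathbf 1_{(-\infty,0]}(A_k)$, where
$$A_k=z+\sqrt{2/k}\,\big(-\partial_z^2+z^2/4-1/2\big).$$

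We use a standard fact (Reed and Simon, 1980, Theorems VIII.24 and VIII.25). If self-adjoint operators converge on a common core, and $0$ is not an eigenvalue of the limit, then their spectral projections onto $(-\infty,0]$ converge strongly. Here $A_k$ converges to multiplication by $z$ on the Schwartz space. Hence $\Pi\zeta\to\zeta\mathbf 1\{z\le0\}$ in $L^2$.

By (6), uniformly over admissible $f$,
$$\mathbb Ef(\xi+R)-\mathbb Ef(\xi)=\int_{z>0}\big(f-\mathbb Ef(\xi)\big)\zeta^2+o(1).$$
The integral is at most $\Phi(t)$ in absolute value.

**Lower limit.** We first prove a restricted-range inequality. For $\ell>0$, put
$$x_\ell=\sqrt{2k+1}+2\ell,\qquad\omega=(2\ell)^{1/2}(2k+1)^{1/4},\qquad\delta=(k+1)e^{-\omega\ell}/\omega.$$
We claim that every polynomial $p$ of degree at most $k$ satisfies
$$\int_{x_\ell}^\infty|p|\gamma\le\delta\int_{\mathbb R}|p|\gamma. \tag{7}$$

Expand $p\gamma$ in the orthonormal Hermite functions $H_0,\dots,H_k$ with Gaussian factor $e^{-x^2/2}$. They satisfy $|H_j|\le1$ (Cramér's inequality), so every coefficient is at most $\int|p|\gamma$ in absolute value. They also satisfy $H_j''=(x^2-2j-1)H_j$, and $x^2-2j-1\ge\omega^2$ for $x\ge x_\ell-\ell$. The maximum principle gives $|H_j(x)|\le e^{-\omega(x-x_\ell+\ell)}$ on that half-line. Integrating proves (7).

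By (7) and the Hahn–Banach theorem, there is $g$ with $|g|\le\delta$ and $\int gp\gamma=\int_{x_\ell}^\infty p\gamma$ for all such $p$. The function
$$f=\frac{\mathbf 1\{x>x_\ell\}-g+\delta}{1+2\delta}$$
is then admissible in (2), and it gives
$$\mathcal E_k(R)\ge\frac{\Phi(R-x_\ell)-\delta}{1+2\delta}.$$
For fixed $\ell$, the right side tends to $\Phi(t-2\ell)$ as $k\to\infty$. Now let $\ell\downarrow0$. ∎

### B.3 Proof of Theorem 3

Write $P=P_{+,0}$, and take all norms in $x$ with respect to $P$. Let $f$ attain (2), and put
$$f_0=\mathbb Ef(\xi),\qquad F_u(x)=f\big(u^\top(x-\nu_+)\big)-f_0.$$
Let $W\subset L^1(P)$ be the span of $1$ and the densities $dQ_i/dP$. Its dimension is $D\le N+1$.

**Truncation.** By Auerbach's lemma, $W$ has a basis $B_1,\dots,B_D$ of unit vectors in which every element of the unit ball has coefficients in $[-1,1]$. Let $\Omega=\{\sum_l|B_l|\le Dd\}$. Then $P(\Omega^c)\le1/d$. For $q>2$, with conjugate exponent $q'$, every $B$ in the unit ball of $W$ satisfies
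$$\|B\mathbf 1_\Omega\|_{q'}\le(Dd)^{1/q}.$$
Define
$$\beta(u)=\sup\{P[BF_u\mathbf 1_\Omega]:\ B\in W,\ \|B\|_1\le1\}.$$
We will show that $\mathbb E\beta(u)\to0$.

Choose maximizers $\sum_lc_l(u)B_l$ measurably in $u$. In $L^2$ of the sphere, let $\Pi$ be the orthogonal projection onto the span of $c_1,\dots,c_D$. Its kernel satisfies
$$\int\Pi(u,u')^2\,du'=\Pi(u,u),\qquad\mathbb E\,\Pi(u,u)\le D.$$
Put $\widetilde F_u=\int\Pi(u,u')F_{u'}\,du'$. Replacing $F_u$ by $\widetilde F_u$ does not change its integral against any $c_l(u)$. Hölder's inequality therefore gives
$$\mathbb E\beta(u)\le(Dd)^{1/q}\,\mathbb E\|\widetilde F_u\|_q. \tag{8}$$

**The $L^2$ bound.** Let $f_j$ be the normalized Hermite coefficients of $f$. The kernel
$$K(u,u')=P[F_uF_{u'}]=\sum_{j>k}f_j^2\,(u^\top u')^j$$
is positive semidefinite and rotation invariant. Its trace is at most $1$, and its Hilbert–Schmidt norm is $O(d^{-(k+1)/2})$.

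It acts as a scalar on each space of spherical harmonics. The spaces of degree at most $k$ have total dimension $O(d^k)$, so by Cauchy–Schwarz they carry trace $O(d^{-1/2})$. Each remaining space has dimension at least $d^{k+1}/C$, so its eigenvalue is $O(d^{-k-1})$. Hence
$$\mathbb E\|\widetilde F_u\|_2^2=\operatorname{tr}(\Pi K)\le C\big(d^{-1/2}+Dd^{-k-1}\big)\le Cd^{-2\eta},$$
where $2\eta=\min\{1/2,\,k+1-a\}>0$.

**The $L^q$ bound.** Fix $q$ so large that $(Dd)^{1/q}\le Cd^{\eta/2}$. Split $\widetilde F_u$ into its Hermite components in $x$ of degree at most $J$ and of degree above $J$. By Gaussian hypercontractivity, the first part has $L^q$ norm at most $(q-1)^{J/2}\|\widetilde F_u\|_2$.

The second part is $\int\Pi(u,u')F_{u'}^{>J}\,du'$. The kernel associated with $F^{>J}$ has operator norm $O(d^{-J/2})$. So this part has $L^2$ norm at most $C\,\Pi(u,u)^{1/2}d^{-J/4}$. Also, $F_u^{>J}$ is a bounded function minus a fixed polynomial of a standard normal variable. Minkowski's inequality therefore bounds the $L^{2q}$ norm of this part by $C\,\Pi(u,u)^{1/2}$. Interpolating between the two bounds gives
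$$\mathbb E\|\widetilde F_u\|_q\le Cd^{-\eta}+C\sqrt D\,d^{-J/(4(q-1))}.$$
For a large fixed $J$, this is $O(d^{-\eta})$. By (8), $\mathbb E\beta(u)=O(d^{-\eta/2})$, uniformly over the $Q_i$.

**The feature.** By the Hahn–Banach theorem, there is $g$ with $|g|\le\beta=\beta(u)$ such that $F_u\mathbf 1_\Omega-g$ annihilates $W$. The function
$$\widetilde f=\frac{f_0+F_u\mathbf 1_\Omega-g+\beta}{1+2\beta}$$
takes values in $[0,1]$ and has the same mean under $P,Q_1,\dots,Q_N$. By Cauchy–Schwarz, $P_{+,Ru}(\Omega^c)\le e^{R^2/2}d^{-1/2}$. Therefore
$$|P_{+,Ru}\widetilde f-P\widetilde f|\ge\frac{\mathcal E_k(R)-e^{R^2/2}d^{-1/2}-\beta}{1+2\beta}.$$
By Markov's inequality, $\beta\le d^{-\eta/4}$ w.h.p.

Finally, we use Lyapunov's convexity theorem: for finitely many atomless probability measures, any $[0,1]$-valued function can be replaced by an indicator with the same integrals. Applying it to $P_{+,Ru},P,Q_1,\dots,Q_N$ gives $\phi$. ∎

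## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4

**The limit problem.** A function $f(Z_1,S_1)$ with values in $[0,1]$ is $k$-flat exactly when
$$P_{y,0}\big[f\cdot\mathrm{He}_j(S_1-y\theta)\big]=0,\qquad y=\pm1,\quad1\le j\le k. \tag{9}$$
A minimizer of $\mathcal R_0$ exists by weak-* compactness. The constraints are linearly independent and hold at $f\equiv1/2$. Thus zero is interior to the set of attainable constraint values, and Lagrange multipliers exist.

It follows that there are polynomials $p_\pm$ of degree at most $k$, with $P_{y,0}\,p_y(S_1)=1$, such that every minimizer maximizes
$$P_{+,0}[fp_+(S_1)]-P_{-,0}[fp_-(S_1)]$$
over all $f$ with values in $[0,1]$. The coefficient of $f$ is a positive function times
$$p_+(s)e^{\mu z+\theta s}-p_-(s)e^{-\mu z-\theta s}.$$
This expression is analytic. It is not identically zero, since $\mu>0$ and $p_+\ne0$. So its zero set is null, and the unique minimizer is $f^\star=\mathbf 1\{h_k=1\}$.

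**Stability.** Since $f^\star$ is an indicator, $f\mapsto P_{y,0}|f-f^\star|$ is affine and weak-* continuous on functions with values in $[0,1]$. Compactness and uniqueness then give the following. For each $\delta>0$ there is $\delta'>0$ such that, if (9) holds up to $\delta'$ and $\mathcal R_0(f)\le\mathcal R_0(f^\star)+\delta'$, then $P_{y,0}|f-f^\star|\le\delta$ for both $y$.

**Population CIP.** By Lemma 6(i), the average source risk equals $\mathcal R_0+o(1)$, uniformly over all classifiers. Apply Lemma 8 to $f^\star$, noting that $\Lambda(\operatorname{sign}\circ\,\phi)\le\Lambda(\phi)$. This shows that the infimum of (1) is at most $\mathcal R_0(f^\star)+o_P(1)$. Since $\mathcal R_0(f^\star)\le1/2$, we obtain
$$\mathcal R_0(\widehat h)\le\mathcal R_0(f^\star)+o_P(1),\qquad\Lambda(\widehat h)\le1/\lambda\ \text{ w.h.p.}$$

Let $\widehat f(Z_1,S_1)$ be the conditional probability that $\widehat h=1$ given $(Z_1,S_1)$ in the unperturbed domain. It is the same for both labels, because the other coordinates are independent standard normals. It has the same risk $\mathcal R_0$ as $\widehat h$, and it satisfies (9) up to $\delta_d$ by Lemma 6(ii). Stability gives
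$$P_{y,0}\{\widehat h\ne h_k\}=P_{y,0}|\widehat f-f^\star|\to0$$
in probability. The claim for $\|w\|\le R$ follows from $P_{y,w}(A)\le e^{R^2/2}P_{y,0}(A)^{1/2}$.

**Finite-sample CIP.** Apply the VC inequality and a union bound over the $2M$ samples. W.h.p., all empirical probabilities of the events $\{h=1\}$ are within $C\sqrt{(V+\log d)/n}=o(1/\lambda)$ of their population values. The empirical objective is then uniformly within $o(1)$ of (1), so the preceding argument applies. ∎

### C.2 Proof of Corollary 5

**Part (a).** The classifier $\operatorname{sign}(Z_1)$ is $k$-flat, so $\mathcal R_0(h_k)\le\Phi(-\mu)$. For each $y$, the function
$$s\mapsto P_{y,0}\{h_k=1\mid S_1=y\theta+s\}$$
is admissible in (2). Hence moving the mean of $S_1$ by $t$ changes the error on class $y$ by at most $\mathcal E_k(|t|)$. Together with (3), this bounds $\mathcal R_w(h_k)$.

If both class means of $S_1$ are moved to zero, the Bayes risk becomes $\Phi(-\mu)$. Therefore $\Phi(-\mu)\le\mathcal R_0(h_k)+\mathcal E_k(\theta)$.

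**Part (b).** Apply (7) and its mirror image with $x_\ell=\theta$. Then $\ell\to\infty$, so $\delta\to0$ uniformly in $k$.

Let $F_\pm(s)=q_\pm(s)\gamma(s\mp\theta)$, where $q_\pm$ are polynomials of degree at most $k$. At most a fraction $\delta$ of the $L^1(\mathbb R)$ norm of $F_+$ lies in $\{s<0\}$, and likewise for $F_-$ in $\{s>0\}$. Hence
$$\|F_++F_-\|_1\ge(1-2\delta)\big(\|F_+\|_1+\|F_-\|_1\big).$$
The linear functional
$$F_++F_-\ \longmapsto\ \int_{s>0}F_--\int_{s<0}F_+$$
therefore has norm at most $\beta=\delta/(1-2\delta)$. By the Hahn–Banach theorem, it is represented by a function $g$ with $|g|\le\beta$.

The function $\mathbf 1\{s>0\}-g$ integrates like the constant $1$ against every $F_+$, and like $0$ against every $F_-$. Thus
$$f=\frac{\mathbf 1\{S_1>0\}-g(S_1)+\beta}{1+2\beta}$$
is $k$-flat and has risk $\beta/(1+2\beta)$. It follows that $\mathcal R_0(h_k)\to0$.

In the exchanged domain, the law of class $y$ differs from $P_{-y,0}$ only by a shift of $2\mu$ in $Z_1$. By Cauchy–Schwarz, $h_k$ is correct on that class with probability at most
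$$e^{2\mu^2}\,P_{-y,0}\{h_k=y\}^{1/2}\ \longrightarrow\ 0.\qquad\blacksquare$$
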